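\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\PN}{$\mathcal{P}_{N}$}
\newcommand{\PIN}{$\mathcal{P}_{\infty}$}
\newcommand{\LPRS}{L_{\sf PR,SYM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\In}{\mathbb{S}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}

\title{Symmetric Policies for Continuous-time Mean-Field Teams:\\
A Short Proof of a Corrected Optimality Theorem}
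\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider teams of decision makers (DMs) who control the drifts of diffusions and interact through the empirical distributions of their states and actions. The action space is compact and the running cost is continuous and nonnegative. The coefficients are bounded, Lipschitz in the state variables, and continuous in the action variables. Sanjari, Saldi and Y\"uksel state that the infinite population team has a globally optimal policy that is symmetric and privately randomized. This is false without further hypotheses, and we give a short proof of a corrected theorem. i) If the running costs are uniformly integrable, then symmetric privately randomized policies have the same infimal cost as centralized policies, and this cost is the limit of the $N$-DM optimal costs. ii) If, in addition, the drift is affine and the population cost is convex in the distribution of actions (for example, if there is no interaction through actions), then a symmetric privately randomized optimal policy exists and is nearly optimal for large $N$. iii) Two examples show that existence fails when either added hypothesis is deleted. The proof uses one Euler scheme to express the costs of all finite teams and of their limit, up to a uniformly small error, through a single continuous function of the distribution of noises and controls.
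\end{abstract}

\section{Introduction}

In a stochastic team, several decision makers (DMs) minimize one expected cost, each acting on its own information \cite{Rad62,Ho80}. When the DMs are numerous and interchangeable, one would like to give all of them the same policy, computed from the control problem of a representative DM. In mean-field (MF) games \cite{HMC06,LL07}, a symmetric solution comes from a fixed point. A fixed point only rules out deviations by one DM, whereas global optimality for a team calls for a comparison with all asymmetric and correlated policies.

Sanjari, Saldi and Y\"uksel made this comparison in discrete time in \cite{SSY23}. In \cite{SSY24} they turn to the dynamics
\begin{align}\label{eq:model}
dX^i_t=b_t\Big(X^i_t,U^i_t,\frac1N\sum_{p=1}^N\delta_{X^p_t},\frac1N\sum_{p=1}^N\delta_{U^p_t}\Big)dt+\sigma_t(X^i_t)\,dW^i_t
\end{align}
with the cost
\begin{align}\label{eq:modelcost}
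\E\int_0^T\frac1N\sum_{i=1}^N c\Big(X^i_t,U^i_t,\frac1N\sum_{p=1}^N\delta_{X^p_t},\frac1N\sum_{p=1}^N\delta_{U^p_t}\Big)dt .
\end{align}
The team \PN\ minimizes \eqref{eq:modelcost}, and the team \PIN\ minimizes its upper limit as $N\to\infty$. Their main theorem states that \PIN\ has a globally optimal policy that is symmetric and privately randomized. This is Theorem~6 for decoupled dynamics and Theorem~9 for coupled dynamics, in the numbering of the April 2024 version. Theorems~7 and~10 add near optimality for \PN. The argument finds exchangeable optimal policies for each $N$, approximates them by infinitely exchangeable ones, applies de Finetti's theorem, and passes to extreme points. Coupled dynamics take a second pass, with a Girsanov transformation and the assumption that the resulting densities tend to $1$.

The closest other results belong to the limit theory of McKean--Vlasov control. Building on weak convergence methods such as those of \cite{BDF12}, Lacker \cite{Lac17} proves existence and convergence for centralized teams without interaction through actions; see \cite{DPT22} for common noise. For such teams our conclusions are essentially his, and our contribution is the proof. His route establishes tightness of the state paths, identifies their limits by a controlled martingale problem, represents its solutions by stochastic equations, and proves propagation of chaos separately for the converse inequality. Djete \cite{Dje22} allows interaction through actions. He observes that ordinary relaxed controls are then not closed, relaxes the distribution of actions itself, and returns to ordinary controls by regularizing a nondegenerate Fokker--Planck equation. Both authors allow controlled volatility, which we do not.

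Rates of convergence are known under further assumptions. Munoz \cite{Mun26} obtains sharp rates for additive noise on the torus. Lauri\`ere and Talbi \cite{LT26} combine a time discretization that is uniform in $N$ with dynamic programming and empirical measure estimates. We do not seek rates.

Our approach takes limits of the \emph{inputs} of the DMs (initial state, noise and control), rather than of their states. It starts from Tanaka's observation \cite{Tan84,CDFM20} that a particle system is a McKean--Vlasov equation driven by the empirical measure of its inputs. Chaintron \cite{Cha24} combined this observation with time discretization for uncontrolled diffusions. We include the control among the inputs. An Euler scheme contains no stochastic integral, so its cost is a continuous function of an \emph{arbitrary} distribution of inputs. One Gronwall estimate then serves for existence, for the lower bound and for the upper bound, with coupled or decoupled dynamics. The proofs of our theorems use no martingale problem, Fokker--Planck equation, dynamic programming, change of measure, de Finetti theorem, or existence result for finite $N$.

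The theorem of \cite{SSY24} cannot be proved exactly as printed, because it is false. For compact actions, a continuous nonnegative cost, and bounded coefficients that are Lipschitz in the state variables and continuous in the action variables, we prove the following.
\begin{enumerate}
\item If the running costs are uniformly integrable, Theorem~\ref{thm:value} shows that restricting \PIN\ to symmetric privately randomized policies does not raise its infimal cost. Any optimal policy of this kind is nearly optimal for \PN.
\item If also the drift is affine and the population cost is convex in the distribution of actions, Theorem~\ref{thm:exist} shows that such an optimal policy exists. It also shows that asymptotically optimal exchangeable policies for \PN\ converge, along subsequences, to conditionally i.i.d.\ optimal policies for \PIN.
\item Proposition~\ref{prop:counter} gives two counterexamples to Theorems~6 and~9 of \cite{SSY24}. Each violates just one of the two added hypotheses.
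\end{enumerate}
In other respects our statements are stronger than those of \cite{SSY24}. Optimality holds among centralized policies, $\sigma$ may be degenerate, and the assumption on Girsanov densities (Assumption~6 there) is dropped. We do not revisit the results of that paper on Markov policies or on existence for finite $N$.

\section{Teams \texorpdfstring{\PN}{PN} and \texorpdfstring{\PIN}{P-infinity}}

Let $\T=[0,T]$ and $\X=\mathbb R^d$, and let $\UU$ be a compact metric space. We write $\Pm(E)$ for the probability measures on $E$ with the weak topology, and $\Pm_2(E)$ for those with finite second moment, with the Wasserstein distance $\W_2$. The compact space $\Pm(\UU)$ is metrized by $\W_1$, and products carry the sum metric. The initial law is $\lambda\in\Pm_2(\X)$.

\subsection{Sets of Randomized Policies}

\begin{definition}[Policies]
A policy for $N$ DMs consists of a filtered probability space, an $Nd$-dimensional Wiener process $W^{1:N}$ for its filtration $(\mathcal F_t)$, i.i.d.\ $\mathcal F_0$-measurable initial states $X_0^{1:N}$ with law $\lambda$, and progressively measurable $\Pm(\UU)$-valued processes $\gamma^{1:N}$. The set of these policies is $L^N$. The set $L$ is defined in the same way for countably many DMs.
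\end{definition}

For a one-DM policy $\gamma\in L^1$, let $\underline\gamma\in L$ consist of independent copies of $(X_0,W,\gamma)$. The \emph{symmetric privately randomized} policies are
\[
\LPRS:=\{\underline\gamma:\gamma\in L^1\}.
\]
Under such a policy, each DM uses only its own initial state, noise and randomization. A policy in $L^N$ is \emph{exchangeable} if the triples $(X_0^i,W^i,dt\,\gamma^i_t(du))$ are exchangeable.

Our $L^N$ and $L$ allow centralized information. The decentralized wide-sense admissible policies of \cite{SSY24}, with any common randomness placed in $\mathcal F_0$, form subclasses that contain the symmetric privately randomized policies. Optimality of such a policy in our sense therefore implies optimality in theirs.

\subsection{Dynamics and Expected Costs}

As in \cite{SSY24}, the actions in \eqref{eq:model} and \eqref{eq:modelcost} are integrated against $\gamma^1_t\otimes\dots\otimes\gamma^N_t$. It is convenient to regard the distribution of actions as a part of each DM's action. Put $\A:=\UU\times\Pm(\UU)$. For $a=(u,q)$, write $b_t(x,a,\mu):=b_t(x,u,\mu,q)$, and likewise for $c$. Define
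\[
\rho^i_t:=\text{the law of }\Big(u^i,\frac1N\sum_{p=1}^N\delta_{u^p}\Big)\text{ under }\prod_{p=1}^N\gamma^p_t(du^p),
\qquad \rho^i(dt,da):=dt\,\rho^i_t(da).
\]
With $\mu_t:=\frac1N\sum_p\delta_{X^p_t}$, the states and the cost of \PN\ are
\begin{align}
X^i_t&=X^i_0+\int_{[0,t]\times\A}b_s(X^i_s,a,\mu_s)\,\rho^i(ds,da)+\int_0^t\sigma_s(X^i_s)\,dW^i_s,\label{eq:team}\\
J_N&:=\frac1N\sum_{i=1}^N\E\int_{\T\times\A}c(X^i_t,a,\mu_t)\,\rho^i(dt,da).\label{eq:JN}
\end{align}
For a policy in $L$, $J_N$ refers to its first $N$ components, and the cost of \PIN\ is $J_\infty:=\limsup_NJ_N$. We write $J_N[g]$ when $c$ is replaced by another running cost $g$.

\begin{assumption}\label{as:dyn}
The maps $b$ and $\sigma$ are bounded and Borel, $b$ is continuous in $a$, and one of the following holds.
\begin{itemize}
\item[(i)] For a constant $C$ and all values of the arguments,
\[
|b_t(x,a,\mu)-b_t(y,a,\nu)|+\|\sigma_t(x)-\sigma_t(y)\|\le C\big(|x-y|+\W_2(\mu,\nu)\big).
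\]
\item[(ii)] The drift does not depend on $\mu$, and for each $R$ this inequality holds for $|x|,|y|\le R$ with a constant $C_R$.
\end{itemize}
\end{assumption}

Cases (i) and (ii) cover the coupled and decoupled models of \cite{SSY24}. In the coupled case, continuity of $b$ in $a$ is used in the proofs there, although it is not listed in Assumption~5. Under Assumption~\ref{as:dyn}, equation \eqref{eq:team} has a unique solution.

\begin{assumption}\label{as:cost}
The cost $c:\X\times\A\times\Pm(\X)\to\mathbb R_+$ is continuous and uniformly integrable, in the sense that
\[
\kappa_M:=\sup_N\,\sup_{L^N}J_N[(c-M)^+]\longrightarrow0\quad\text{as }M\to\infty .
\]
\end{assumption}

Uniform integrability holds for bounded costs. It also holds if $c\le C(1+|x|^p+\int|y|^p\mu(dy))$ and $\lambda$ has a finite $p$-th moment, so quadratic growth is always allowed. Indeed, every moment of $X^i_t-X^i_0$ is bounded independently of $t$, $i$, $N$ and the policy. Hence the variables $|X^i_t|^p$, and with them their averages, are uniformly integrable.

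\section{Optimality and Near Optimality of Symmetric Policies}

We separate two questions.
\begin{itemize}
\item[\bf Q1)] \emph{Does the restriction to $\LPRS$ leave the infimal cost of \PIN\ unchanged?}
\item[\bf Q2)] \emph{Is that infimum attained in $\LPRS$?}
\end{itemize}

\subsection{Inputs and the Representative DM}

Let $\V$ be the set of measures on $\T\times\A$ whose time marginal is Lebesgue measure. It is compact for weak convergence, which is metrized by the transport distance $\W_1$. An \emph{input} is a point $(x,w,\rho)$ of
\[
\In:=\X\times\mathcal C(\T;\mathbb R^d)\times\V .
\]
Let $\mathcal S_t$ be the $\sigma$-field generated by $x$ and the restrictions of $w$ and $\rho$ to times in $[0,t]$. A policy in $L^N$ has inputs and an empirical input distribution
\[
\xi^i:=(X^i_0,W^i,\rho^i),\qquad \pi^N:=\frac1N\sum_{i=1}^N\delta_{\xi^i}.
\]

\begin{definition}[Admissible input distributions]
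The set $K$ consists of the $\pi\in\Pm_2(\In)$ under which:
\begin{itemize}
\item[(K1)] $x$ has law $\lambda$, and $w$ is a Wiener process for $(\mathcal S_t)$;
\item[(K2)] the marginal $\rho(dt,\UU,dq)$ is almost surely equal to a nonrandom measure $\Lambda(dt,dq)$, and $\E^\pi[\rho(dt,du,dq)]=q(du)\,\Lambda(dt,dq)$.
\end{itemize}
\end{definition}

Condition (K2) says that all DMs face the same $q$, and that $q$ is the distribution of their actions. For $\pi\in K$, the representative DM has the state and cost
\begin{align}
X_t&=x+\int_{[0,t]\times\A}b_s(X_s,a,\mu_s)\,\rho(ds,da)+\int_0^t\sigma_s(X_s)\,dw_s,\qquad \mu_t:=\mathcal L(X_t),\label{eq:rep}\\
J(\pi)&:=\E^\pi\int_{\T\times\A}c(X_t,a,\mu_t)\,\rho(dt,da).\label{eq:J}
\end{align}
Equation \eqref{eq:rep} has a unique solution, whose joint law with the input is determined by $\pi$. In case (i) this is the usual Picard iteration for Lipschitz McKean--Vlasov equations with random coefficients \cite[Theorem 4.21]{CD18}. In case (ii) it is an ordinary SDE. We define $J[g]$ in the same way as $J_N[g]$.

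Every one-DM policy $\gamma$ gives a point of $K$:
\begin{align}\label{eq:lift}
\pi_\gamma:=\mathcal L(X_0,W,\hat\rho),\qquad \hat\rho:=dt\,\gamma_t(du)\,\delta_{q_t}(dq),\qquad q_t:=\E[\gamma_t].
\end{align}
Thus $J(\pi_\gamma)$ is the usual McKean--Vlasov cost of $\gamma$.

Our theorems follow from three lemmas. Only the first involves the dynamics or the cost. It is proved in Appendix~\ref{app:euler}.

\begin{lemma}\label{lem:euler}
Let Assumption~\ref{as:dyn} hold, and let $c$ be bounded and continuous. For every $\epsilon>0$ there is a bounded continuous $F:\Pm_2(\In)\to\mathbb R$ such that
\[
|J(\pi)-F(\pi)|\le\epsilon\qquad\text{and}\qquad |J_N-\E F(\pi^N)|\le\epsilon
\]
for all $\pi\in K$, all $N$, and all policies in $L^N$.
\end{lemma}

Here $F$ is the cost of an Euler scheme. The next lemma, proved in Appendix~\ref{app:compact}, says that the empirical input distribution of a large team is almost admissible, however the DMs coordinate.

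\begin{lemma}\label{lem:compact}
The set $K$ is compact in $\Pm_2(\In)$. For any sequence of policies in $L^N$, $N\ge1$, the laws of $\pi^N$ on $\Pm_2(\In)$ are tight, and each of their limits as $N\to\infty$ is carried by $K$.
\end{lemma}

The reason is that (K2) holds exactly for $\pi^N$, while the defect in (K1) is an average of $N$ orthogonal terms. This is the orthogonality argument of \cite{BDF12,Lac17}, applied to the noise alone. The last lemma, proved in Appendix~\ref{app:sym}, concerns symmetric policies.

\begin{lemma}\label{lem:sym}
\begin{itemize}
\item[(i)] Under $\underline\gamma\in\LPRS$, we have $\W_2(\pi^N,\pi_\gamma)\to0$ in probability.
\item[(ii)] The set $\{\pi_\gamma:\gamma\in L^1\}$ is dense in $K$.
\end{itemize}
\end{lemma}

Part (i) is the law of large numbers. Part (ii) is the classical chattering construction (see, e.g., \cite{ENJ87}), applied to the variable $q$. Since $\Lambda$ is nonrandom, the DMs can chatter on a common schedule without communicating.

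\subsection{Optimal Costs of \texorpdfstring{\PN}{PN} and \texorpdfstring{\PIN}{P-infinity}}

Our first theorem answers Q1. Its proof is in Appendix~\ref{app:value}.

\begin{theorem}\label{thm:value}
Let Assumptions~\ref{as:dyn} and~\ref{as:cost} hold. Then $J$ is continuous on $K$, and with $v:=\min_KJ$:
\begin{itemize}
\item[(i)] $\displaystyle\lim_{N\to\infty}\inf_{L^N}J_N=\inf_LJ_\infty=\inf_{\LPRS}J_\infty=v$.
\item[(ii)] For every $\gamma\in L^1$, $J_N(\underline\gamma)\to J(\pi_\gamma)$. If $\underline\gamma$ is $\epsilon$-optimal for \PIN, where $\epsilon\ge0$, then it is $(\epsilon+\epsilon_N)$-optimal for \PN\ among all of $L^N$, with $\epsilon_N\to0$.
\end{itemize}
\end{theorem}

By Lemmas~\ref{lem:euler} and~\ref{lem:compact}, every limit of team costs is an average of values of $J$ on $K$, and so is at least $v$. By Lemma~\ref{lem:sym}, symmetric policies come arbitrarily close to $v$.

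\subsection{Existence of a Symmetric Optimal Policy for \texorpdfstring{\PIN}{P-infinity}}

To answer Q2, we need a minimizer of $J$ of the form $\pi_\gamma$. If neither $b$ nor $c$ depends on $q$, we take any minimizer and discard the coordinate $q$. The same step works under the following weaker condition.

\begin{assumption}\label{as:convex}
\begin{itemize}
\item[(i)] For some bounded Borel maps $b^1$ and $b^2$,
\[
b_t(x,u,\mu,q)=b^1_t(x,u,\mu)+\int b^2_t(x,u',\mu)\,q(du').
\]
\item[(ii)] For each $\mu$, the population cost
\[
H_\mu(m):=\int c\big(x,u,\mu,m(\X\times\cdot)\big)\,m(dx,du)
\]
is convex on the set of $m\in\Pm(\X\times\UU)$ with first marginal $\mu$.
\end{itemize}
\end{assumption}

For example, (ii) holds if $c=c^1(x,u,\mu)+c^2(\mu,q)$ with $c^1,c^2\ge0$ and $c^2$ convex in $q$. This requires no convexity in $x$, $u$ or $\mu$, nor of $\UU$. The next theorem is proved in Appendix~\ref{app:exist}.

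\begin{theorem}\label{thm:exist}
Let Assumptions~\ref{as:dyn}, \ref{as:cost} and~\ref{as:convex} hold.
\begin{itemize}
\item[(i)] Some policy in $\LPRS$ is globally optimal for \PIN\ among all of $L$. It is $\epsilon_N$-optimal for \PN, with $\epsilon_N\to0$.
\item[(ii)] Consider exchangeable policies in $L^N$ with $J_N-\inf_{L^N}J_N\to0$. Every subsequence has a further subsequence along which, for each $k$, the triples $(X^i_0,W^i,dt\,\gamma^i_t(du))_{i\le k}$ converge in law. The limits are the marginals of a globally optimal policy for \PIN\ whose triples are i.i.d.\ conditionally on a common randomization.
\end{itemize}
\end{theorem}

\begin{remark}
For part (i), uniform integrability is needed along one policy only. Let $c\ge0$ be merely continuous. Then $J=\sup_MJ[c\wedge M]$ is lower semicontinuous and has a minimum $v\in[0,\infty]$ on $K$. Applying \eqref{eq:limit} below to $c\wedge M$ and letting $M\uparrow\infty$ gives $\liminf_N\inf_{L^N}J_N\ge v$. Appendix~\ref{app:exist} still produces $\gamma$ with $J(\pi_\gamma)=v$. If $\sup_NJ_N[(c-M)^+](\underline\gamma)\to0$ as $M\to\infty$, then $J_N(\underline\gamma)\to v<\infty$, and (i) follows.
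\end{remark}

\section{Teams without a Symmetric Optimal Policy}

We now show that the corrections are needed. The details are in Appendix~\ref{app:counter}.

\begin{proposition}\label{prop:counter}
In each of the following cases, there is a team for which $\inf_{\LPRS}J_\infty=0$, although $J_\infty>0$ at every policy in $\LPRS$:
\begin{itemize}
\item[(i)] Assumptions~\ref{as:dyn} and~\ref{as:cost} hold, and $c$ is bounded.
\item[(ii)] Assumptions~\ref{as:dyn} and~\ref{as:convex} hold, and $c\ge0$ is continuous and does not depend on $q$.
\end{itemize}
Both teams have $d=T=\sigma=1$, $X_0=0$, a compact interval of actions, and a bounded Lipschitz drift depending only on $(x,u)$.
\end{proposition}

These teams satisfy all hypotheses of Theorems~6 and~9 of \cite{SSY24}. Assumption~6 of that paper holds because the dynamics are decoupled, so the densities equal $1$.

In the first team, the DMs are rewarded for agreeing on an extreme action and for keeping the population centered. Fast synchronized oscillation nearly achieves both aims, and its cost tends to $0$. Its limit in the Young topology is the relaxed action $\frac12(\delta_{-1}+\delta_1)$, which costs $1$. So the cost is not lower semicontinuous in that topology, although the argument in \cite{SSY24} requires this. The effect is of the kind noted in \cite[Remark 2.5]{Dje22}. In the second team, rare configurations carry a cost that does not vanish as $N\to\infty$. Consequently, the truncation $c\wedge M$ cannot be removed after passing to the limit in $N$.

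\section{Conclusion}

Under Assumptions~\ref{as:dyn} and~\ref{as:cost}, the cost of a large team is asymptotically an average of one continuous function over a compact set in which symmetric policies are dense. This identifies the limiting optimal cost. Assumption~\ref{as:convex} turns a minimizer into a symmetric privately randomized optimal policy. Such a policy may fail to exist if uniform integrability or Assumption~\ref{as:convex} is omitted.

\appendix

\section{Proof of Lemma~\ref{lem:euler}}\label{app:euler}

The appendices use two standard facts.
\begin{itemize}
\item[(F1)] For a complete separable metric space $E$, the space $\Pm_2(E)$ is Polish. Convergence in it means weak convergence together with uniform integrability of the squared distance to a fixed point \cite[Theorems 6.9 and 6.18]{Vil09}. In particular, the empirical measures of i.i.d.\ samples from a law in $\Pm_2(E)$ converge to that law in $\W_2$ almost surely.
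\item[(F2)] If $f(t,a)$ is bounded, Borel, and continuous in $a$, then $\rho\mapsto\int f\,d\rho$ is continuous on $\V$. Indeed, jointly continuous functions are dense in $L^1(\T;\mathcal C(\A))$, whose norm bounds $|\int f\,d\rho|$ for all $\rho\in\V$.
\end{itemize}
In Steps 1 and 2 we suppose that Assumption~\ref{as:dyn}(i) holds.

\medskip\noindent\emph{Step 1: the function $F$.}
Let $h=T/n$, $t_k=kh$ and $I_k=[t_k,t_{k+1})$. For $t\in I_k$, put $\bar\sigma_t:=h^{-1}\int_{I_k}\sigma_s\,ds$. Given any $\pi\in\Pm_2(\In)$, define functions $Y_k$ on $\In$, with laws $\nu_k:=\pi\circ Y_k^{-1}$, by $Y_0=x$ and
\begin{align}\label{eq:scheme}
Y_{k+1}=Y_k+\int_{I_k\times\A}b_t(Y_k,a,\nu_k)\,\rho(dt,da)+\bar\sigma_{t_k}(Y_k)(w_{t_{k+1}}-w_{t_k}).
\end{align}
Since $|Y_k|\le|x|+C+Cn\|w\|_\infty$, we have $\nu_k\in\Pm_2(\X)$. Set
\[
F(\pi):=\E^\pi\sum_{k=0}^{n-1}\int_{I_k\times\A}c(Y_k,a,\nu_k)\,\rho(dt,da).
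\]
This function is bounded. To prove continuity, let $\pi_j\to\pi$ in $\W_2$. By Skorokhod's theorem there are random inputs $\xi_j\to\xi$, converging almost surely, with these laws. Write $(Y^j_k,\nu^j_k)$ for the scheme of $\pi_j$ at $\xi_j$, and $(Y_k,\nu_k)$ for that of $\pi$ at $\xi$.

Suppose that $Y^j_k\to Y_k$ almost surely, as is true for $k=0$. By the growth bound and (F1), the convergence also holds in $L^2$, so $\W_2(\nu^j_k,\nu_k)\to0$. The Lipschitz condition lets us replace $(Y^j_k,\nu^j_k)$ by $(Y_k,\nu_k)$ in \eqref{eq:scheme} with vanishing error, and (F2) then gives $Y^j_{k+1}\to Y_{k+1}$ almost surely. By induction this holds for all $k$. Hence $c(Y^j_k,\cdot,\nu^j_k)\to c(Y_k,\cdot,\nu_k)$ uniformly on the compact set $\A$, almost surely, and $F(\pi_j)\to F(\pi)$ by bounded convergence.

\medskip\noindent\emph{Step 2: one error estimate for both systems.}
For the representative DM, run \eqref{eq:scheme} with $\pi\in K$ and put $\Eb:=\E^\pi$. For a team, run it with $\pi=\pi^N$ and evaluate at $\xi^i$. Then $\nu_k$ is the empirical measure of the values $Y^i_k$, which are $\mathcal F_{t_k}$-measurable by induction. In this case put $\Eb:=\frac1N\sum_i\E$, drop the index $i$, and write $w$ for $W^i$.

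From now on the two cases are identical, and no constant depends on $N$, the policy, or $\pi$. For $t\in I_k$, let $(\hat X_t,\hat\mu_t):=(Y_k,\nu_k)$ and $e(t):=\Eb|X_t-\hat X_t|^2$. Boundedness of the coefficients and the coupling of $X_t$ with $\hat X_t$ give
\begin{align}\label{eq:basic}
\Eb\sup_t|X_t|^2\le C,\qquad \Eb|X_t-X_s|^2\le C|t-s|,\qquad \Eb\,\W_2^2(\mu_t,\hat\mu_t)\le e(t).
\end{align}
For $t\in I_k$,
\begin{align*}
X_t-\hat X_t={}&(X_t-X_{t_k})+\int_{[0,t_k]\times\A}\big[b_s(X_s,a,\mu_s)-b_s(\hat X_s,a,\hat\mu_s)\big]\rho(ds,da)\\
&+\int_0^{t_k}\big[\bar\sigma_s(X_s)-\bar\sigma_s(\hat X_s)\big]dw_s+\int_0^{t_k}(\sigma_s-\bar\sigma_s)(X_s)\,dw_s .
\end{align*}
By It\^o's isometry and Markov's inequality, the last term has mean square at most $C\eta_h$, where
\[
\eta_h:=\inf_{R>0}\Big\{R^{-2}+\int_0^T\sup_{|y|\le R}\|\sigma_s(y)-\bar\sigma_s(y)\|^2ds\Big\}.
\]
For fixed $y$, the averages $\bar\sigma_\cdot(y)$ converge to $\sigma_\cdot(y)$ in $L^2(\T)$. The Lipschitz bound reduces the supremum to a finite net, so $\eta_h\to0$ as $h\to0$. Applying \eqref{eq:basic} and the Lipschitz bound to the other terms gives
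\[
e(t)\le C\Big(h+\eta_h+\int_0^te(s)\,ds\Big).
\]
By Gronwall's lemma, $\sup_te(t)\le C(h+\eta_h)\to0$.

\medskip\noindent\emph{Step 3: locally Lipschitz coefficients.}
Under Assumption~\ref{as:dyn}(ii), compose $b$ and $\sigma$ with the projection of $x$ onto the ball of radius $\ell$. The new coefficients satisfy (i), and we use them to define $F$. Let $X'$ be the state they produce from the same inputs. By pathwise uniqueness, $X'=X$ unless $\sup_t|X_t|\ge\ell$, an event of probability at most $C/\ell^2$. Also $\Eb\sup_t|X_t-X'_t|^4\le C$, since the coefficients are bounded independently of $\ell$. The Cauchy--Schwarz inequality gives $\Eb\sup_t|X_t-X'_t|^2\le C/\ell$. Choosing first $\ell$ and then $h$, we can again make $\sup_te(t)$ uniformly as small as we wish.

\medskip\noindent\emph{Step 4: the costs.}
The set $D_R:=\{(y,\mu):|y|^2+\int|z|^2\mu(dz)\le R\}$ is compact in $\X\times\Pm(\X)$. So there is $r>0$ such that $|c(y,a,\mu)-c(y',a,\mu')|\le1/R$ for all $a$, whenever $(y,\mu)\in D_R$ and $|y-y'|+\W_2(\mu,\mu')\le r$. By \eqref{eq:basic} and Markov's inequality,
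\[
\Eb\int_{\T\times\A}\big|c(X_t,a,\mu_t)-c(\hat X_t,a,\hat\mu_t)\big|\,\rho(dt,da)
\le\frac TR+C\|c\|_\infty\Big(\frac1R+\frac{\sup_te(t)}{r^2}\Big).
\]
The left side bounds $|J(\pi)-F(\pi)|$ in one case and $|J_N-\E F(\pi^N)|$ in the other. Choose $R$ large, and then make $\sup_te(t)$ small. \qed

\section{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

\emph{Step 1: tightness.}
Let $\Phi(\pi)$ be the $(x,w)$-marginal of $\pi$, and let $\mathbb W$ be Wiener measure. Since $\V$ is compact, (F1) and Prokhorov's theorem show that preimages of $\W_2$-compact sets under $\Phi$ are compact. The pairs $(X^i_0,W^i)$ are i.i.d.\ under every policy, so $\Phi(\pi^N)\to\lambda\otimes\mathbb W$ in probability. Hence the laws of $\Phi(\pi^N)$, and thus those of $\pi^N$, are tight. Any limit in law $\pi^\infty$ belongs almost surely to the compact set $K_0:=\Phi^{-1}(\lambda\otimes\mathbb W)$, which contains $K$.

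\medskip\noindent\emph{Step 2: condition (K1).}
Each $\mathcal S_s$ is generated by countably many continuous functions: the coordinates of $x$, values of $w$ up to time $s$, and integrals $\int\varphi\,d\rho$ of continuous $\varphi$ that vanish after time $s$. It is therefore generated by a countable family of bounded continuous functions that contains $1$ and is closed under products. For $f$ in this family, $s<t$ in $\T\cap T\mathbb Q$, and $\theta\in\mathbb Q^d$, put
\[
g:=f\cdot\big(e^{\sqrt{-1}\,\theta\cdot(w_t-w_s)}-e^{-|\theta|^2(t-s)/2}\big).
\]
By the monotone class theorem and continuity in $(s,t,\theta)$, a measure $\pi\in K_0$ satisfies (K1) if and only if $\int g\,d\pi=0$ for these countably many $g$. In particular, (K1) is a closed condition.

Under any policy, the variables $f(\xi^i)$ are $\mathcal F_s$-measurable. The increments $W^i_t-W^i_s$ are mutually independent and jointly independent of $\mathcal F_s$. So the $g(\xi^i)$ are orthogonal, and
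\[
\E\Big|\int g\,d\pi^N\Big|^2=\frac1{N^2}\sum_{i=1}^N\E|g(\xi^i)|^2\le\frac{\|g\|_\infty^2}N .
\]
It follows that $\pi^\infty$ satisfies (K1) almost surely.

\medskip\noindent\emph{Step 3: condition (K2).}
The first half of (K2) says that the image of $\pi$ under a continuous map is a Dirac mass. Given the first half, the second says that
\[
\E^\pi\int\Big[\varphi(t,u,q)-\int\varphi(t,u',q)\,q(du')\Big]\rho(dt,du,dq)=0\quad\text{for all continuous }\varphi .
\]
Both conditions are closed, so $K$ is a closed subset of $K_0$ and is compact. Every realization of $\pi^N$ satisfies both conditions. Indeed, the $q$-marginal of $\rho^i_t$ does not depend on $i$, and the bracket sums to zero over $u=u^1,\dots,u^N$ when $q=\frac1N\sum_p\delta_{u^p}$. Hence $\pi^\infty$ satisfies (K2) almost surely. \qed

\section{Proof of Lemma~\ref{lem:sym}}\label{app:sym}

\emph{Part (i).}
Define $\hat\rho^i$ from $\gamma^i$ as in \eqref{eq:lift}. The inputs $(X^i_0,W^i,\hat\rho^i)$ are i.i.d.\ with law $\pi_\gamma$, so their empirical measure $\hat\pi^N$ converges to $\pi_\gamma$. Transporting only the coordinate $q$ gives
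\[
\W_2(\pi^N,\hat\pi^N)\le\max_i\W_1(\rho^i,\hat\rho^i)\le\int_0^T\!\!\int\W_1\Big(\frac1N\sum_{p=1}^N\delta_{u^p},q_t\Big)\prod_{p=1}^N\gamma^p_t(du^p)\,dt .
\]
By independence, the mean of the product measure is $q_t^{\otimes N}$. The expectation of the right side therefore tends to $0$, by the law of large numbers and bounded convergence.

\medskip\noindent\emph{Part (ii).}
Fix $\pi\in K$ and work on $(\In,(\mathcal S_t),\pi)$, with the intervals $I_k$ of length $h=T/n$. Partition $\Pm(\UU)$ into finitely many Borel sets $B_j$ of diameter at most $h$. For $k\le n-2$, divide the \emph{next} interval $I_{k+1}$ into intervals $I_{k,j}$ of the nonrandom lengths $\Lambda(I_k\times B_j)$, discarding those of length zero. Use a fixed action on $I_0$, and put
\[
\gamma_t(du):=\frac{\rho(I_k\times du\times B_j)}{\Lambda(I_k\times B_j)},\qquad t\in I_{k,j}.
\]
By (K2) this is a probability measure, and the delay makes it adapted. So $\gamma\in L^1$. Again by (K2), $q_t=\E[\gamma_t]$ is the $\Lambda$-average of $q$ over $I_k\times B_j$. By convexity of $\W_1$, it lies within $h$ of every point of $B_j$.

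Let $\hat\rho$ be as in \eqref{eq:lift}. The restriction of $\rho$ to $I_k\times\UU\times B_j$ and that of $\hat\rho$ to $I_{k,j}\times\A$ have the same $u$-marginal. We can transport one to the other by keeping $u$ fixed, moving $t$ by at most $2h$, and moving $q$ by at most $h$. The remaining mass is $h$. Thus $\W_1(\rho,\hat\rho)\le(3T+\operatorname{diam}(\T\times\A))h$ almost surely, and the same bound holds for $\W_2(\pi,\pi_\gamma)$. \qed

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}

\emph{Step 1: limits of costs.}
We claim that $J$ is continuous on $K$ and that, along any subsequence $N\to\infty$,
\begin{align}\label{eq:limit}
\pi^N\to\pi^\infty\text{ in law}\quad\Longrightarrow\quad J_N\to\E J(\pi^\infty).
\end{align}
For bounded $c$, both claims follow from Lemma~\ref{lem:euler}, because $\E F(\pi^N)\to\E F(\pi^\infty)$ and $\pi^\infty\in K$ by Lemma~\ref{lem:compact}.

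For general $c$, apply the bounded case to $g=(c-M)^+\wedge M'$. By Lemma~\ref{lem:sym}(i), $J[g](\pi_\gamma)=\lim_NJ_N[g](\underline\gamma)\le\kappa_M$. By density, $J[g]\le\kappa_M$ on $K$. Letting $M'\uparrow\infty$ shows that replacing $c$ by $c\wedge M$ changes $J$, as well as every $J_N$, by at most $\kappa_M$. Since $\kappa_M\to0$, the claims hold for $c$.

\medskip\noindent\emph{Step 2: comparison of values.}
Since $K$ is compact, $v=\min_KJ$ exists. By \eqref{eq:limit} and Lemma~\ref{lem:sym}, $J_N(\underline\gamma)\to J(\pi_\gamma)$ and $\inf_{\LPRS}J_\infty=v$. Now take $1/N$-optimal policies in $L^N$. By Lemma~\ref{lem:compact} and \eqref{eq:limit}, every subsequence has a further subsequence whose costs converge to some $\E J(\pi^\infty)\ge v$. Hence
\[
v\le\liminf_N\inf_{L^N}J_N\le\limsup_N\inf_{L^N}J_N\le\inf_LJ_\infty\le\inf_{\LPRS}J_\infty=v .
\]
This proves (i). It also gives $J_N(\underline\gamma)-\inf_{L^N}J_N\to J_\infty(\underline\gamma)-v$, which completes (ii). \qed

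\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

\emph{Part (i).}
Let $\pi$ minimize $J$ on $K$. Define $\gamma\in L^1$ by $dt\,\gamma_t(du)=\rho(dt,du,\Pm(\UU))$. Lebesgue differentiation from the left provides a progressively measurable version. By Theorem~\ref{thm:value}, it suffices to show that $J(\pi_\gamma)\le J(\pi)$. If $b$ and $c$ do not depend on $q$, the two costs are equal and the proof is finished.

In general, write $\Lambda=dt\,\Lambda_t(dq)$. By (K2), $\E[\gamma_t]=\int q\,\Lambda_t(dq)$ for almost every $t$. By Assumption~\ref{as:convex}(i), $\rho$ and $\hat\rho$ therefore give the same drift in \eqref{eq:rep}, and hence the same $X$ and $\mu$. Disintegrate
\[
\E^\pi\big[\delta_{X_t}(dx)\,\rho(dt,du,dq)\big]=m_{t,q}(dx,du)\,\Lambda(dt,dq).
\]
The two halves of (K2) show that $m_{t,q}$ has marginals $\mu_t$ and $q$, for $\Lambda$-almost every $(t,q)$. Also $\int m_{t,q}\,\Lambda_t(dq)=\E^\pi[\delta_{X_t}\otimes\gamma_t]$ for almost every $t$. The function $H_{\mu_t}$ is convex, and it is lower semicontinuous because $c$ is continuous and nonnegative. Jensen's inequality gives
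\[
J(\pi)=\int H_{\mu_t}(m_{t,q})\,\Lambda(dt,dq)\ge\int_0^TH_{\mu_t}\big(\E^\pi[\delta_{X_t}\otimes\gamma_t]\big)\,dt=J(\pi_\gamma).
\]

\medskip\noindent\emph{Part (ii).}
Pass to a subsequence along which $\pi^N\to\pi^\infty$ in law. By \eqref{eq:limit}, $\E J(\pi^\infty)=v$, so $\pi^\infty$ is almost surely a minimizer. Let $\alpha^N$ and $\alpha^\infty$ be the images of $\pi^N$ and $\pi^\infty$ under the continuous map that discards $q$. Then $\alpha^N$ is the empirical measure of the triples $\zeta^i:=(X^i_0,W^i,dt\,\gamma^i_t(du))$. For bounded continuous $f$, exchangeability and the comparison of sampling with and without replacement (as in \cite{DF80}) give
\[
\Big|\E f(\zeta^1,\dots,\zeta^k)-\E\int f\,d(\alpha^N)^{\otimes k}\Big|\le\frac{k^2\|f\|_\infty}N .
\]
So the law of $\zeta^{1:k}$ converges to $\E[(\alpha^\infty)^{\otimes k}]$.

By the proof of part (i), $\alpha^\infty$ is almost surely the law of a one-DM policy $\gamma$ with $J(\pi_\gamma)=v$. Let the DMs draw $\alpha^\infty$ in common at time $0$ and then use $\underline\gamma$. The conditional law of the initial states and noises does not depend on this draw, so we obtain a policy in $L$ with the required marginals. Its $N$-DM cost is $\E[J_N(\underline\gamma)]$. This tends to $v$ by bounded convergence, since $J_N\le MT+\kappa_M$. \qed

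\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\emph{Part (i).}
Let $\UU=[-1,1]$, $b=u$, and
\[
c(x,u,\mu,q)=\Big(\int\tanh(y)\,\mu(dy)\Big)^2+1-\Big(\int u'\,q(du')\Big)^2 .
\]
By Theorem~\ref{thm:value}(ii), with $\bar u_t:=\E\int u\,\gamma_t(du)$,
\[
J_\infty(\underline\gamma)=\int_0^1\big[(\E\tanh X_t)^2+1-\bar u_t^2\big]dt .
\]
The action $U_t=\operatorname{sign}\sin(2\pi nt)$ gives $|X_t-W_t|\le1/(2n)$, and so costs at most $1/(4n^2)$. The infimum is therefore $0$.

Suppose that $J_\infty(\underline\gamma)=0$. Then $|\bar u_t|=1$ almost everywhere, which forces $\gamma_t=\delta_{\bar u_t}$ and $X_t=W_t+\int_0^t\bar u_s\,ds$. Also $\E\tanh X_t=0$ for almost every $t$. The function $y\mapsto\E\tanh(W_t+y)$ is strictly increasing and vanishes at $0$. Thus $\int_0^t\bar u_s\,ds=0$ for almost every $t$, and hence for all $t$. This contradicts $|\bar u_t|=1$.

\medskip\noindent\emph{Part (ii).}
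Let $\UU=[0,1]$, $\phi(x)=\sqrt{1+x^2}$ and $b=-u\phi'(x)$. With $\chi_k(x):=(1-2|x-k|)^+$, define for $n\ge1$
\[
f_n(\mu):=\min_{1\le j\le n}\Big(\int\chi_{2n+4+j}\,d\mu-\frac1{2n}\Big)^+ .
\]
If $f_n(\mu)>0$, then the support of $\mu$ has at least $n$ points, $\mu((2n+4,\infty))>1/2$, and $\int\phi\,d\mu\ge n+2$.

Let $p_{n,N}(\epsilon):=\E\int_0^1f_n(\mu_t)\,dt\in[0,1]$, computed for $N$ DMs who all use the constant action $\epsilon$. Then $p_{n,N}(0)=0$ for $N<n$. Also $p_{n,n}(0)>0$, since with positive probability there is one state near each of the $n$ peaks. Set
\[
\beta_n:=\Big(\sup_Np_{n,N}(0)\Big)^{-1},\qquad c(x,u,\mu,q):=u+\sum_{n\ge1}\beta_nf_n(\mu).
\]
Every measure has a weak neighborhood on which $\mu((-\infty,R))>1/2$ for some $R$. On it only finitely many $f_n$ are nonzero, so $c$ is finite and continuous.

Consider first the action $0$. For each $n$ there is $N\ge n$ with $J_N\ge\beta_np_{n,N}(0)\ge1/2$, so $J_\infty\ge1/2$. Any $\underline\gamma\in\LPRS$ that is not almost everywhere equal to this action has $J_\infty\ge\E\int_0^1\!\int u\,\gamma_t(du)\,dt>0$.

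Now consider the constant action $\epsilon\in(0,1]$. By Girsanov's theorem, It\^o's formula and $\phi''\le1$, the law of one state path on $[0,t]$ has density
\[
\exp\Big(-\epsilon\big(\phi(w_t)-1\big)+\frac\epsilon2\int_0^t\phi''(w_s)\,ds-\frac{\epsilon^2}2\int_0^t\phi'(w_s)^2ds\Big)\le e^{\epsilon(2-\phi(w_t))}
\]
with respect to Wiener measure. On the event $f_n(\mu_t)>0$, the product of the $N$ densities is thus at most $e^{-\epsilon nN}$. Hence $\beta_np_{n,N}(\epsilon)\le e^{-\epsilon nN}$, and
\[
J_N\le\epsilon+\sum_{n\ge1}e^{-\epsilon nN}\longrightarrow\epsilon\quad\text{as }N\to\infty .
\]
So the infimum over $\LPRS$ is $0$, and it is not attained. \qed

\end{document}
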